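\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf Optimal Regret Below the Square Root for the Episodic\\[2pt] Risk-Sensitive Linear Quadratic Regulator}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the optimal controller of an episodic risk-sensitive linear quadratic regulator does not identify the system, the known regret bound over $N$ episodes is $\widetilde{\mathcal O}(\sqrt N)$, as in the risk-neutral case. We show that risk sensitivity can lower this rate. The cost of an exploratory input is multiplied by the agent's marginal utility, which is observed during the episode, so the agent can wait for episodes in which exploration is cheap. We give a least-squares algorithm that does this, and a lower bound that matches its regret up to logarithmic factors for every initial distribution with an exponential moment. For a risk-averse agent, the optimal rate is $\sqrt N$ if the initial state is bounded, $N^{1/(2+\kappa)+o(1)}$ if it is Gaussian, and $N^{o(1)}$ if its tails are heavier than Gaussian. Here $\kappa$ is the top eigenvalue of an explicit matrix, and every exponent in $(0,1/2)$ occurs for a scalar system. A risk-seeking agent beats $\sqrt N$ even from a fixed initial state.
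\end{abstract}

\section{Introduction}

An agent who controls an unknown linear system may be unable to learn it by acting optimally. The optimal feedback can keep the state--action vector in a proper subspace, and the agent must then pay for inputs that leave this subspace. For the risk-neutral linear quadratic regulator (LQR), balancing this payment against the estimation error gives square-root regret, and this is optimal \citep{mania,simchowitz}.

This paper concerns the linear exponential-of-quadratic regulator (LEQR) of \citet{jacobson}, which has a risk parameter $\gamma\neq0$. The regret analysis of its episodic version was initiated by \citet{xu}. They obtain $\mathcal O(\log N\log\log N)$ regret over $N$ episodes under an identifiability assumption. Without it they obtain $\widetilde{\mathcal O}(\sqrt N)$ regret by adding independent noise to the inputs. They work with $\gamma>0$ and a fixed initial state, and indicate extensions to $\gamma\le0$ and to random initial states. Lower bounds are left open.

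In that work $\gamma$ affects only the constants. We ask whether \emph{risk sensitivity can make exploration cheap enough to change the rate}. The exponential criterion weighs trajectories unequally, whereas a least-squares estimator weighs them equally. A risk-averse agent cares little about an episode that has gone much better than predicted, and a risk-seeking agent cares little about one that has gone much worse. An experiment made in such an episode is still fully informative. We obtain three main results.

\begin{itemize}
\item We define a random price of exploration $L$, and let $r(N)$ be the least $r\ge1$ with
\[
r\cdot\PP(L\le r^2/N)\ge1.
\]
A least-squares algorithm that probes only at a low price has expected regret $\mathcal O(r(N)\log^2N)$, where $r(N)\le\sqrt{2N}$ always. The same algorithm has regret $\mathcal O(\log N)$ when the optimal controller identifies the system (Theorem~\ref{thm:upper}).

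\item We compute $r(N)$ (Theorem~\ref{thm:rates}). If the initial state is a nondegenerate Gaussian and the first optimal gain is nonzero, its exponent is strictly below $1/2$ for \emph{every} admissible $\gamma\ne0$.

\item When identifiability fails and the optimal input is not identically zero, the local minimax regret is at least of order $r(N)/\log^2N$ (Theorem~\ref{thm:lower}). For $\gamma>0$ this holds for all algorithms. For $\gamma<0$ it holds for algorithms with light-tailed inputs, and we show that some such restriction is necessary.
\end{itemize}

We are not aware of an earlier bound below $\sqrt N$ for LEQR without identifiability. The analysis has two difficulties. In the upper bound, the price depends on the unknown system and the useful episodes are rare. We tie the probing threshold to the Gram matrix of the data, so that the distribution of the price never has to be estimated. In the lower bound, the agent can influence the price by its earlier inputs. A stopping argument shows that this gains at most logarithmic factors.

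The idea of exploring when it is cheap comes from opportunistic bandits \citep{wu} and their episodic extension \citep{wang}. There the price is an external signal that is added to the model. Here it is generated by the noise and the criterion of the standard model. \citet{jang} computes the cost of independent input noise in LEQR with known dynamics, and \citet{fei} give regret bounds for tabular problems with exponential utility. Our identifiability condition is a version of the self-exploration property of \citet{basei}.

The alternative system in our lower bound leaves the optimal closed loop unchanged, a construction used by \citet{simchowitz} and \citet{ziemann}. For fully observed risk-neutral LQR with affine structure, \citet{liua} proves that the local minimax regret is bounded, logarithmic or of square-root order. We use neighborhoods of the same size and find a continuum of exponents. Under partial observation, \citet{liub} obtains rational exponents such as $1/3$. Those arise from the geometry of the model family, which is a different mechanism.

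\section{Problem Formulation}

\subsection{The LEQR problem}

Let $T\ge2$ and consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,
\]
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent noises $w_t\sim\mathcal N(0,I)$. We write $\theta=[A\ B]$ and $z_t=(x_t,u_t)$, and use $\|\cdot\|$ for the Euclidean and spectral norms. Given $Q,Q_T\succeq0$, $R\succ0$ and $\gamma\ne0$, put $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ and
\[
\cC=\frac12\Big(\sum_{t=0}^{T-1}c_t+x_T^\top Q_Tx_T\Big),\qquad
J^\pi(x_0)=\frac1\gamma\log\E\big[e^{\gamma\cC}\mid x_0\big].
\]
A policy $\pi$ may use the history of the episode and may randomize. The expectation includes this randomization. The Riccati recursion starts from $P_T=Q_T$ and reads
\begin{equation}\label{eq:ric}
\begin{gathered}
\widetilde P_{t+1}=(I-\gamma P_{t+1})^{-1}P_{t+1},\qquad S_t=R+B^\top\widetilde P_{t+1}B,\qquad K_t=-S_t^{-1}B^\top\widetilde P_{t+1}A,\\
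\Phi_t=A+BK_t,\qquad P_t=Q+K_t^\top RK_t+\Phi_t^\top\widetilde P_{t+1}\Phi_t.
\end{gathered}
\end{equation}
We call $\theta$ \emph{well posed} if $I-\gamma P_t\succ0$ for $1\le t\le T$. In that case $u_t=K_tx_t$ is optimal \citep{jacobson}, and the optimal value is $J^\star=V_0$, where
\[
V_t(x)=\frac12x^\top P_tx-\frac1{2\gamma}\sum_{s=t+1}^T\log\det(I-\gamma P_s)\ \ge0.
\]
The formula for $K_t$ is equivalent to
\begin{equation}\label{eq:foc}
RK_t+B^\top\widetilde P_{t+1}\Phi_t=0.
\end{equation}
A star marks a quantity computed along the optimal trajectory with the same $x_0$ and the same noises.

\subsection{Episodic learning}

The agent knows $(Q,Q_T,R,\gamma)$ but not $\theta$. Before episode $k$ it selects a policy $\pi^k$ using the past data. The initial states $x_0^k$ are drawn independently from a law $\nu$ with $\E e^{\alpha\|x_0\|}<\infty$ for some $\alpha>0$. A fixed initial state is a special case. We use the regret of \citet{xu} and bound its expectation,
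\[
\Reg_N(\theta)=\E_\theta\sum_{k=1}^N\Big(J^{\pi^k}(x_0^k)-J^\star(x_0^k)\Big).
\]

We call $\theta$ \emph{self-exploring} if
\[
\Gamma_\theta:=\E\sum_{t=0}^{T-1}z_t^\star z_t^{\star\top}\succ0.
\]
This implies the identifiability assumption of \citet{xu}, and is equivalent to it when $\E x_0x_0^\top\succ0$. It fails in two common situations. If $Q_T$ is a fixed point of \eqref{eq:ric}, the gain is constant in time and $\Gamma_\theta$ has rank $n$. If $m>n$, there is $b\ne0$ with $Bb=0$, and \eqref{eq:foc} gives $b^\top Ru_t^\star=0$ for all $t$.

\subsection{The price of exploration}

For any policy on a well-posed system, define the weight
\begin{equation}\label{eq:W}
W_t=\exp\Big(\gamma\Big[\frac12\sum_{s<t}c_s+V_t(x_t)-V_0(x_0)\Big]\Big).
\end{equation}
The bracket is the change in the risk-adjusted forecast of the total cost since the start of the episode. Also put
\[
v_t=u_t-K_tx_t,\qquad q_t=\tfrac12v_t^\top S_tv_t,\qquad \Delta=J^\pi(x_0)-J^\star(x_0),\qquad \varphi(y)=\frac{e^{\gamma y}-1}{\gamma}.
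\]

\begin{lemma}\label{lem:id}
Let $\mathcal H_t$ be the history of the episode up to and including $u_t$. Then $\E[W_{t+1}\mid\mathcal H_t]=W_te^{\gamma q_t}$, and
\begin{equation}\label{eq:id}
\varphi(\Delta)=\sum_{t=0}^{T-1}\E\big[W_t\,\varphi(q_t)\mid x_0\big].
\end{equation}
\end{lemma}

Thus a deviation from optimal feedback at time $t$ is charged at the price $W_t$.\footnote{The performance-gap formula in Appendix A.3 of the arXiv version of \citet{xu} omits this weight. It cannot be omitted in general. In the example of Section~\ref{sec:ex} with $x_0=0$, $v_0=0$ and $v_1=\delta x_1$, the gap is $4\delta^2+\mathcal O(\delta^4)$, while the unweighted formula gives $2\delta^2+\mathcal O(\delta^4)$.} Under the optimal policy, $(W_t^\star)$ is a positive martingale with mean one. Let $L=W_{T-1}^\star$ be the price at the last decision, let $F_\theta(\ell)=\PP(L\le\ell)$, and define
\begin{equation}\label{eq:r}
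r_\theta(N)=\min\big\{r\ge1:\ r\,F_\theta(r^2/N)\ge1\big\}.
\end{equation}
This function is nondecreasing and tends to infinity. Markov's inequality gives $F_\theta(2)\ge1/2$, so $r_\theta(N)\le\sqrt{2N}$ for $N\ge2$.

To interpret \eqref{eq:r}, suppose that the agent probes whenever $L\le\ell$. It makes about $NF_\theta(\ell)$ probes and pays at most about $\ell$ for each. The remaining estimation error costs about $1/F_\theta(\ell)$ over $N$ episodes. Both totals equal $r$ when $\ell=r^2/N$ and $F_\theta(\ell)=1/r$.

\section{A regret bound below the square root}

\subsection{A Least-Squares Algorithm with Priced Exploration}

When $\gamma>0$, a gain computed from a poor estimate can have infinite cost. We exclude this with the following prior information.

\begin{assumption}\label{ass}
The true system lies in a known compact set $\Theta$ of well-posed systems. For all $\theta,\theta'\in\Theta$, the optimal feedback of $\theta'$ has finite cost $J(0)$ on the system $\theta$.
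\end{assumption}

For $\gamma<0$, every compact set qualifies. For $\gamma>0$, the cost in question is $\cC=\frac12w^\top\Omega(\theta,\theta')w$, where $w$ stacks the noises and $\Omega$ is continuous. The condition is then $\gamma\Omega\prec I$, which holds on a small ball around any well-posed system.

Before episode $k$ the algorithm forms
\begin{equation}\label{eq:ls}
G_k=I+\sum_{j<k}\sum_{t=0}^{T-1}z_t^jz_t^{j\top},\qquad \lambda_k=\lambda_{\min}(G_k),\qquad
\hat\theta^k=\Big(\sum_{j<k}\sum_{t=0}^{T-1}x_{t+1}^jz_t^{j\top}\Big)G_k^{-1}.
\end{equation}
It acts greedily, except that it adds one bounded probe at the last step if the estimated price is at most $k/\lambda_k^2$. It needs neither $N$ nor $\nu$.

\begin{algorithm}[ht]
\caption{Least Squares with Priced Exploration}\label{alg}
\begin{algorithmic}
\FOR{$k=1,2,\dots$}
\STATE Compute \eqref{eq:ls}. Let $\theta^k$ be a point of $\Theta$ nearest to $\hat\theta^k$, and let $\ell_k=k/\lambda_k^2$.
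\STATE Compute the gains $(K_t^k)$ and the value functions $(V_t^k)$ of $\theta^k$.
\STATE Play $u_t=K_t^kx_t$ for $t=0,\dots,T-2$.
\STATE Set $\widehat W=\exp\big(\gamma\big[\frac12\sum_{s<T-1}c_s+V^k_{T-1}(x_{T-1})-V_0^k(x_0)\big]\big)$.
\STATE Draw $g$ uniformly from $\{-1,1\}^m$ and play $u_{T-1}=K_{T-1}^kx_{T-1}+\one\{\widehat W\le\ell_k\}\,g$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Regret Bound and Its Growth Rate}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass} there is a constant $C$ such that Algorithm~\ref{alg} satisfies
\[
\Reg_N(\theta)\le C\,r_\theta(N)\log^2N\qquad\text{for all }\theta\in\Theta,\ N\ge2.
\]
If $\theta$ is self-exploring, then also $\Reg_N(\theta)\le C_\theta\log N$.
\end{theorem}

For a Gaussian initial state, the rate is determined by an eigenvalue. Let $\nu=\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq0$. Write $x_0=\mu+\Sigma^{1/2}\zeta_0$, so that $\zeta=(\zeta_0,w_0,\dots,w_{T-2})$ is standard Gaussian. The optimal states are affine in $\zeta$, so \eqref{eq:W} gives
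\begin{equation}\label{eq:H}
-\log L=\tfrac12\zeta^\top H\zeta+\beta^\top\zeta+\beta_0
\end{equation}
for a symmetric $nT\times nT$ matrix $H$. Put $\kappa=\max\{\lambda_{\max}(H),0\}$.

\begin{theorem}\label{thm:rates}
Let $\theta$ be well posed.
\begin{enumerate}
\item[(a)] If $\gamma>0$ and $\nu$ has bounded support, then $r_\theta(N)$ is of order $\sqrt N$.
\item[(b)] If $\nu=\mathcal N(\mu,\Sigma)$, then
\[
r_\theta(N)=N^{1/(2+\kappa)}\,e^{\mathcal O(\sqrt{\log N})}.
\]
For $\mu=0$ the last factor improves to $e^{\mathcal O(\log\log N)}$. We have $\kappa>0$ whenever $K_0\Sigma\ne0$. If $\gamma<0$, then $\kappa\ge|\gamma|\,\|P_{T-1}\|$, even for $\Sigma=0$.
\item[(c)] If $y^{-2}\log\PP(\|K_0x_0\|\ge y)\to0$ as $y\to\infty$, then $r_\theta(N)=N^{o(1)}$.
\end{enumerate}
\end{theorem}

In contrast, independent input noise of variance $k^{-1/2}$, as used by \citet{xu}, incurs regret at least of order $\sqrt N$ for every $\nu$. This follows from Lemma~\ref{lem:psi} below, because $W_0=1$.

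\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

The complete proof is in Appendix~\ref{app:upper}. Theorem~\ref{thm:rates} is proved in Appendix~\ref{app:rates}.

\textbf{Step 1:} By \eqref{eq:id}, episode $k$ loses at most about $\|\theta^k-\theta\|^2+\ell_kp_k$, where $p_k$ is the probability of a probe.

\textbf{Step 2:} If $\lambda_k$ is much smaller than $k/r_\theta(k)$, the threshold is high and probes are frequent. This forces $\lambda_k$ up to that order and bounds the estimation error.

\textbf{Step 3:} Probes raise $\lambda_k$ and therefore lower the threshold. The sum of the terms $\ell_kp_k$ over a dyadic block then telescopes. No regularity of $F_\theta$ is needed.

\section{A matching lower bound}

\subsection{Local Minimax Regret}

For $\gamma>0$ we call every algorithm \emph{admissible}. For $\gamma<0$ we fix a system $\theta$ and a constant $D$, and call an algorithm admissible if
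\begin{equation}\label{eq:light}
\E_\theta\exp\Big(\frac1D\sum_{t=0}^{T-1}\|u_t^k\|\Big)\le2\qquad\text{for every episode }k.
\end{equation}
Bounded gains combined with bounded or Gaussian exploration satisfy \eqref{eq:light} for large $D$. We take $D$ large enough to include Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lower}
Let $\theta$ be well posed and not self-exploring, and suppose that $\PP(u_t^\star\ne0)>0$ for some $t$. There is $c>0$ with the following property. For every large $N$ there is a well-posed $\theta_N$ with $\|\theta_N-\theta\|\le N^{-1/4}$ such that every admissible algorithm satisfies
\[
\max\{\Reg_N(\theta),\Reg_N(\theta_N)\}\ge c\,\frac{r_\theta(N)}{\log^2N}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same hypotheses, for all large $N$,
\[
c\,\frac{r_\theta(N)}{\log^2N}\ \le\ \inf_{\rm admissible}\ \sup_{\|\theta'-\theta\|\le N^{-1/4}}\Reg_N(\theta')\ \le\ C\,r_\theta(N)\log^2N.
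\]
\end{corollary}

Condition \eqref{eq:light} cannot simply be dropped. For $\gamma<0$ the function $\varphi$ is bounded on $[0,\infty)$, so an arbitrarily large input, applied with probability $1/2$, has bounded cost.

\begin{proposition}\label{prop:seek}
Let $\gamma<0$, and let $\Theta$ be a compact set on which $[B\ AB\ \cdots\ A^{T-2}B]$ has rank $n$. For every $N$ there is an algorithm with $\sup_{\theta\in\Theta}\Reg_N(\theta)\le C$, where $C$ does not depend on $N$.
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

The proofs for this section are in Appendix~\ref{app:lower}.

\textbf{Step 1:} Up to its first appreciable deviation, any policy faces prices comparable to $W_t^\star$. Hence $\sum_{k,t}\E\|v_t^k\|^2$ is at most $\Reg_N(\theta)/\ell+NF_\theta(2\ell)+1$, up to logarithmic factors, for every $\ell\le1$.

\textbf{Step 2:} We perturb $\theta$ by $\epsilon$ along the kernel of $\Gamma_\theta$. The optimal input moves by order $\epsilon$, while only the deviations $v_t^k$ reveal the perturbation.

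\textbf{Step 3:} With $r=r_\theta(N)$, we take $\ell$ of order $r^2/N$ and $\epsilon^2$ of order $r/(N\log^2N)$. An algorithm with small regret on $\theta$ cannot distinguish the two systems, so it loses order $N\epsilon^2$ on one of them.

\section{An example}\label{sec:ex}

Take $n=m=1$, $T=2$, $A=B=1$, $Q=0$, $Q_T=1$, $R=2$ and $\gamma=1/2$. Then $P_t=1$, $\widetilde P_t=2$ and $K_t=-1/2$ for all $t$, so the system is not self-exploring. For $x_0\sim\mathcal N(0,\sigma^2)$ we find
\[
\log L=\frac14\Big(w_0^2+x_0w_0-\frac{x_0^2}4\Big)-\frac{\log2}2,\qquad
H=\begin{pmatrix}\sigma^2/8&-\sigma/4\\-\sigma/4&-1/2\end{pmatrix}.
\]
Exploration is cheap when the initial state is large and the noise does not push it further out. The characteristic equation of $H$ gives
\[
\sigma^2=\frac{4\kappa(2\kappa+1)}{\kappa+1}.
\]
Up to logarithmic factors, the local minimax regret is therefore as follows.
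\begin{center}
\begin{tabular}{c|cccc}
$\sigma^2$&$0$&$6$&$40/3$&$21$\\\hline
regret&$N^{1/2}$&$N^{1/3}$&$N^{1/4}$&$N^{1/5}$
\end{tabular}
\end{center}
As $\sigma$ ranges over $(0,\infty)$, the exponent takes every value in $(0,1/2)$. If $x_0$ has a Laplace distribution instead, the regret is $N^{o(1)}$.

\section{Conclusion and Future Work}

Without self-exploration, the regret of episodic LEQR is governed by the lower tail of the agent's marginal utility, and one threshold rule adapts to this tail. Our bounds are asymptotic in $N$, and their constants may be exponential in $T$. The gain is also small when $\gamma$ is small, since $H\to0$ as $\gamma\to0$. The exact logarithmic factors in Corollary~\ref{cor} remain open. It would also be of interest to treat costs that are unbounded below, as in trading problems. There a risk-averse agent can meet arbitrarily low prices even from a fixed initial state.

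\appendix

\section{Regret Analysis of Algorithm~\ref{alg}}\label{app:upper}

In this appendix, $c,C>0$ are constants that may change from line to line. They depend on the known data, on $\Theta$ and on $\nu$, but not on $\theta\in\Theta$ or on the number of episodes. The matrices in \eqref{eq:ric} and the coefficients of $V_t$ are smooth on the open set of well-posed systems. They are therefore bounded and Lipschitz on $\Theta$. In all appendices we write $\xi=(x_0,w_0,\dots,w_{T-2})$.

\subsection{Suboptimality Gap in One Episode}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $y=Ax_t+Bu_t$. The Gaussian integral of \citet{jacobson} is
\[
\E\big[e^{\frac\gamma2x_{t+1}^\top P_{t+1}x_{t+1}}\mid\mathcal H_t\big]=\det(I-\gamma P_{t+1})^{-1/2}\,e^{\frac\gamma2y^\top\widetilde P_{t+1}y}.
\]
Completing the square gives $c_t+y^\top\widetilde P_{t+1}y=x_t^\top P_tx_t+2q_t$. This proves the first claim, which implies
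\[
\E[W_{t+1}\mid x_0]=\E[W_t\mid x_0]+\gamma\,\E[W_t\varphi(q_t)\mid x_0].
\]
Iterate, and use $W_0=1$ and $\E[W_T\mid x_0]=e^{\gamma\Delta}$. For $\gamma>0$ all terms are nonnegative and the identity holds in $[0,\infty]$. For $\gamma<0$ all terms are finite.
\end{proof}

The same calculation shows that $W_{t+1}^\star/W_t^\star$ is the density, evaluated at $x_{t+1}^\star$, of
\begin{equation}\label{eq:tilt}
\mathcal N\big((I-\gamma P_{t+1})^{-1}\Phi_tx_t^\star,\ (I-\gamma P_{t+1})^{-1}\big)\quad\text{with respect to}\quad\mathcal N(\Phi_tx_t^\star,I).
\end{equation}
Weighting by $W_t^\star$ thus gives another linear Gaussian system with bounded coefficients. Hence
\begin{equation}\label{eq:tiltmom}
\E\big[W_t^\star\|\xi\|^2\mid x_0\big]\le C(1+\|x_0\|^2).
\end{equation}

Let $M$ be larger than a suitable constant. Put $\Lambda=\log M$ and $\cG=\{\|\xi\|\le\rho\Lambda\}$. The constant $\rho$ is fixed in the next proof. Since $\|\xi\|$ has an exponential moment, we may also require
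\[
\E\big[(1+\|\xi\|^2)\one_{\cG^c}\big]\le M^{-4}.
\]

\begin{lemma}\label{lem:one}
Consider one episode of Algorithm~\ref{alg} on $\theta\in\Theta$, with estimate $\theta'\in\Theta$ and threshold $\ell\ge0$. Put
\[
\epsilon=\|\theta'-\theta\|,\qquad\cE=\{\widehat W\le\ell\},\qquad p=\PP(\cE\cap\cG),\qquad X=\one_\cG\sum_{t=0}^{T-1}z_tz_t^\top.
\]
\begin{enumerate}
\item[(a)] $\Delta\le C(1+\|x_0\|^2)$.
\item[(b)] $\E X\succeq cpI$ and $\E X\succeq\Gamma_\theta-C(\epsilon+M^{-4})I$.
\item[(c)] If $\epsilon\le\Lambda^{-2}$, then $\widehat W\le C_1L$ on $\cG$ for a constant $C_1$, and $\E\Delta\le C(\epsilon^2+\ell p+M^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We also show that, for some constant $\eta>0$,
\begin{equation}\label{eq:mom}
\E\big[(W_t\varphi(q_t))^{1+\eta}\mid x_0\big]\le e^{C(1+\|x_0\|^2)}.
\end{equation}
Let $\gamma<0$. Jensen's inequality gives $\Delta\le J^\pi\le\E[\cC\mid x_0]$, which proves (a). The bound \eqref{eq:mom} follows from $W_t\le e^{|\gamma|V_0(x_0)}$ and $\varphi(q_t)\le1/|\gamma|$.

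Let $\gamma>0$. By compactness, $\gamma\Omega\preceq(1-3\eta)I$ on $\Theta^2$ for some $\eta\in(0,1/3)$. The quantity $\sqrt\cC$ is a seminorm of $(x_0,w,\one_\cE g)$, and $g$ is bounded. Therefore
\[
\gamma\cC\le\tfrac12(1-2\eta)\|w\|^2+C(1+\|x_0\|^2),
\]
and so $\E[e^{(1+\eta)\gamma\cC}\mid x_0]\le e^{C(1+\|x_0\|^2)}$. This proves (a). By Lemma~\ref{lem:id},
\[
\gamma W_t\varphi(q_t)\le\E[W_T\mid\mathcal H_t]\le\E[e^{\gamma\cC}\mid\mathcal H_t],
\]
and \eqref{eq:mom} follows from Jensen's inequality. None of these constants depends on $\rho$.

(b) The probe $g$ is centered, has identity covariance and is independent of $\xi$. The noise $w_{T-2}$ gives $\E x_{T-1}x_{T-1}^\top\succeq I$, so $\E[\one_\cG x_{T-1}x_{T-1}^\top]\succeq I/2$. Let $K'$ be the last gain of $\theta'$. Keeping only $t=T-1$, we get for $a=(a_1,a_2)$
\[
a^\top(\E X)a\ge\tfrac12\|a_1+K'^\top a_2\|^2+p\|a_2\|^2\ge cp\|a\|^2.
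\]
For the second bound, note that the probe adds a positive semidefinite matrix to $\E X$. Without the probe, $\|z_t-z_t^\star\|\le C\epsilon\|\xi\|$, and the bound follows.

(c) Choose a constant $\rho_0$ with $\E[(1+\|x_0\|^2)\one\{\|x_0\|>\rho_0\Lambda\}]\le M^{-2}$. By (a), it suffices to bound $\Delta$ when $\|x_0\|\le\rho_0\Lambda$. For such $x_0$ and $\rho\ge2\rho_0$ we have $\PP(\cG^c\mid x_0)\le Ce^{-\rho^2\Lambda^2/16}$. By \eqref{eq:mom} and H\"older's inequality, we can fix $\rho$ so large that
\[
\sum_t\E[W_t\varphi(q_t)\one_{\cG^c}\mid x_0]\le M^{-2}.
\]
If $\gamma<0$, then $L\le e^{|\gamma|V_0(x_0)}$, and we can also ensure that $\E[L\one_{\cG^c}\mid x_0]\le1/2$.

The differences $\log\widehat W-\log L$ and $\log W_t-\log W_t^\star$, for $t\le T-1$, are polynomials in $\xi$ of degree at most two. Their coefficients are $\mathcal O(\epsilon)$, so they are bounded by a constant on $\cG$. Hence $\widehat W\le C_1L$ and $W_t\le CW_t^\star$ on $\cG$, and $W_{T-1}\le C\ell$ on $\cE\cap\cG$. On $\cG$ the deviations $v_t$ are bounded, so
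\[
\varphi(q_t)\le C\|v_t\|^2\le C\big(\epsilon^2\|\xi\|^2+\one_\cE\one\{t=T-1\}\big).
\]
Now \eqref{eq:id} and \eqref{eq:tiltmom} give
\[
\varphi(\Delta)\le C\big(\epsilon^2(1+\|x_0\|^2)+\ell\,\PP(\cE\cap\cG\mid x_0)+M^{-2}\big).
\]
If $\gamma>0$, then $\Delta\le\varphi(\Delta)$. If $\gamma<0$, then
\[
e^{\gamma\Delta}=\E[W_{T-1}e^{\gamma q_{T-1}}\mid x_0]\ge c\,\E[L\one_\cG\mid x_0]\ge c/2,
\]
so $\Delta$ is bounded and $\Delta\le C\varphi(\Delta)$. Integrating over $x_0$ finishes the proof.
\end{proof}

\subsection{Bounds for the Gram Matrix and the Estimation Error}

Let $M$ be a large power of two. Let $\cF_{k-1}$ be the history before episode $k$. Denote by $\epsilon_k,p_k,X_k$ the quantities of Lemma~\ref{lem:one} for episode $k$, with $p_k$ computed given $\cF_{k-1}$. Put $h_k=\sum_{j<k}p_j$ and $r=r_\theta(M)$.

\begin{proposition}\label{prop:gram}
On an event of probability at least $1-CM^{-2}$, we have
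\begin{equation}\label{eq:good}
G_k\succeq\frac12\sum_{j<k}\E[X_j\mid\cF_{j-1}]-C\Lambda^3I
\quad\text{and}\quad
\epsilon_k^2\le\frac{C\Lambda}{\lambda_k}
\qquad\text{for all }k\le2M.
\end{equation}
On the same event, $\epsilon_k\le\Lambda^{-2}$ for $M/2\le k\le2M$, and
\begin{equation}\label{eq:lam}
\lambda_k\ge c\,(M/r+h_k)\qquad\text{for }M\le k\le2M.
\end{equation}
\end{proposition}

\begin{proof}
We have $\|X_j\|\le b:=C\Lambda^2$. For a unit vector $a$, let $Y_j=a^\top X_ja/b\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
\[
\exp\sum_{j<k}\Big(\tfrac12\E[Y_j\mid\cF_{j-1}]-Y_j\Big)
\]
is a supermartingale. The probability that it ever exceeds $e^y$ is at most $e^{-y}$. Take $y=C\Lambda$ and a union bound over an $M^{-2}$-net of the sphere with at most $(3M^2)^{n+m}$ points. The matrices involved have norm at most $CM\Lambda^2$, so passing from the net to the sphere costs $\mathcal O(1)$. Since $G_k\succeq\sum_{j<k}X_j$, the first bound in \eqref{eq:good} follows.

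Let $Z_k=\sum_{j<k}\sum_tw_t^jz_t^{j\top}$. Taking a nearest point of $\Theta$ at most doubles the error, so
\begin{equation}\label{eq:err}
\epsilon_k\le2\|\hat\theta^k-\theta\|=2\|(Z_k-\theta)G_k^{-1}\|.
\end{equation}
We apply Theorem~1 of \citet{abbasi} to each row $Z_{k,i}$ of $Z_k$. For predictable regressors and standard Gaussian noise, it states that with probability at least $1-\delta$,
\[
Z_{k,i}G_k^{-1}Z_{k,i}^\top\le\log\det G_k+2\log(1/\delta)\qquad\text{for all }k.
\]
Take $\delta=M^{-2}$. With probability at least $1-2M^{-3}$, the event $\cG$ occurs in each of the first $2M$ episodes, and then $\log\det G_k\le C\Lambda$. This proves the second bound in \eqref{eq:good}.

The rest of the proof is pathwise on the event \eqref{eq:good}. By Lemma~\ref{lem:one}(b),
\begin{equation}\label{eq:lamh}
\lambda_k\ge ch_k-C\Lambda^3.
\end{equation}
Fix $b_0$ with $\PP(\|\xi\|\le b_0)\ge1/2$. Let $\bar W$ bound $\widehat W$ on $\{\|\xi\|\le b_0\}$, uniformly over $\Theta^2$. Suppose that $\lambda_{M/2}^2\le M/(4\bar W)$. Since $\lambda_j$ is nondecreasing, we then have $\ell_j\ge\bar W$ and $p_j\ge1/2$ for $M/4\le j<M/2$. This gives $h_{M/2}\ge M/8$, which contradicts \eqref{eq:lamh} for large $M$. Hence $\lambda_{M/2}\ge c\sqrt M$, and \eqref{eq:good} gives $\epsilon_k\le\Lambda^{-2}$ for $M/2\le k\le2M$.

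Next we show that $\lambda_M\ge cM/r$. We may suppose that $\lambda_M^2\le M^2/(2C_1r^2)$. Then $\ell_j\ge C_1r^2/M$ for $M/2\le j<M$. By Lemma~\ref{lem:one}(c) and \eqref{eq:r},
\[
p_j\ge F_\theta(r^2/M)-M^{-4}\ge\frac1{2r}.
\]
Thus $h_M\ge M/(4r)$. Since $M/r\ge\sqrt{M/2}$ dominates $\Lambda^3$, the claim follows from \eqref{eq:lamh}. Averaging the bound $\lambda_k\ge cM/r$ with \eqref{eq:lamh} proves \eqref{eq:lam}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar\Delta_k$ be the expected gap of episode $k$ given $\cF_{k-1}$. By Lemma~\ref{lem:one}(a), $\bar\Delta_k\le C$. The complement of the event in Proposition~\ref{prop:gram} therefore contributes $\mathcal O(1/M)$ to the expected regret of the block $M<k\le2M$. On that event, Lemma~\ref{lem:one}(c) gives
\begin{equation}\label{eq:block}
\sum_{M<k\le2M}\bar\Delta_k\le C\sum_{M<k\le2M}\Big(\epsilon_k^2+\frac{Mp_k}{\lambda_k^2}+M^{-2}\Big).
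\end{equation}
By \eqref{eq:good} and \eqref{eq:lam}, the terms $\epsilon_k^2$ sum to at most $Cr\Lambda$. Since $h_{k+1}-h_k=p_k\le1\le M/r$,
\[
\sum_{M<k\le2M}\frac{Mp_k}{\lambda_k^2}\le CM\sum_{M<k\le2M}\Big(\frac1{M/r+h_k}-\frac1{M/r+h_{k+1}}\Big)\le Cr.
\]
The block thus has expected regret at most $Cr_\theta(M)\log M$. The initial episodes contribute a constant. Summing over the powers of two $M<N$ proves the first bound.

Now suppose that $\Gamma_\theta\succ0$, and let the constants depend on $\theta$. For large $M$, on the same event, Lemma~\ref{lem:one}(b) gives $\E[X_j\mid\cF_{j-1}]\succeq\Gamma_\theta/2$ for $M/2\le j<M$. Hence $\lambda_M\ge cM$ by \eqref{eq:good}. Then \eqref{eq:err} gives $\epsilon_k^2\le C(1+\|Z_k\|^2)/M^2$ throughout the block. Also $\E\|Z_k\|^2\le CM$, because $Z_k$ is a martingale whose increments have bounded second moments. By \eqref{eq:block}, each block has bounded expected regret. This proves the second bound.\qed

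\section{Analysis of the Lower Bound}\label{app:lower}

Here $\Lambda=\log N$, and constants may depend on $\theta$ and $D$ but not on $N$ or the algorithm. Bounds for a single policy are applied conditionally on the past and then averaged.

\subsection{Bounds for the Deviation from Optimal Feedback}

\begin{proposition}\label{prop:info}
For every admissible algorithm, all large $N$ and all $0<\ell\le1$,
\[
\E_\theta\sum_{k=1}^N\sum_{t=0}^{T-1}\|v_t^k\|^2\le C\Big(\frac{\Lambda^4\,\Reg_N(\theta)}\ell+\Lambda^2NF_\theta(2\ell)+1\Big).
\]
\end{proposition}

The proof uses the following consequence of \eqref{eq:id}.

\begin{lemma}\label{lem:psi}
For any policy on a well-posed system, let $\Psi=\sum_{t<T}W_t\min\{1,\|v_t\|^2\}$. Then
\[
\E\min\{1,\Psi/\ell\}\le C\,\E\Delta/\ell\qquad\text{for }0<\ell\le1,
\]
where $C$ depends only on $\gamma$ and $R$.
\end{lemma}

\begin{proof}
Since $S_t\succeq R$, we have $\varphi(q_t)\ge c\min\{1,\|v_t\|^2\}$. If $x_0$ is such that $\Delta\le1$, then \eqref{eq:id} gives $\E[\Psi\mid x_0]\le C\varphi(\Delta)\le C\Delta$. For all other $x_0$, we have $1\le\Delta/\ell$.
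\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Fix an episode and let $Y=\sum_t\|v_t\|^2$. Let $\tau$ be the first $t$ with $\|v_t\|>1/\Lambda$, and put $\tau=T-1$ if there is none. In both cases
\[
\min\{\Lambda^{-2},Y\}\le\sum_{t\le\tau}\min\{1,\|v_t\|^2\}.
\]
Choose $\rho$ with $\PP(\|\xi\|>\rho\Lambda)\le N^{-2}$. The quantity $\log W_t$ is a fixed polynomial of degree at most two in $(\xi,v_0,\dots,v_{t-1})$. It equals $\log W_t^\star$ when the deviations vanish. Hence, for $t\le\tau$ and $\|\xi\|\le\rho\Lambda$,
\[
|\log W_t-\log W_t^\star|\le C(1+\|\xi\|)/\Lambda\le C.
\]
If in addition $\min_{t<T}W_t^\star\ge\ell$, it follows that $\min\{\Lambda^{-2},Y\}\le C\min\{1,\Psi/\ell\}$.

Stop the martingale $W^\star$ when it first falls below $\ell$. By the conditional Markov inequality, $L\le2\ell$ then has probability at least $1/2$. So $\PP(\min_{t<T}W_t^\star<\ell)\le2F_\theta(2\ell)$, and Lemma~\ref{lem:psi} yields
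\[
\E\min\{\Lambda^{-2},Y\}\le C\,\E\Delta/\ell+\Lambda^{-2}\big(2F_\theta(2\ell)+N^{-2}\big).
\]
For any $C_2\ge1$ we have $Y\one\{Y\le C_2\Lambda^2\}\le C_2\Lambda^4\min\{\Lambda^{-2},Y\}$. The proposition will follow by summing over the episodes, once we show that for a large constant $C_2$,
\begin{equation}\label{eq:tail}
\E\big[Y\one\{Y>C_2\Lambda^2\}\big]\le C/N+C\Lambda^2\,\E\Delta.
\end{equation}

The dynamics give $Y\le C(\|\xi\|^2+\sum_t\|u_t\|^2)$. If $\gamma<0$, then \eqref{eq:light} implies $\E e^{c\sqrt Y}\le C$, and \eqref{eq:tail} follows.

If $\gamma>0$, we use $Y\le C(\|\xi\|^2+\cC)$ and $\E[e^{\gamma\cC}\mid x_0]=e^{\gamma(V_0(x_0)+\Delta)}$. Jensen's inequality gives
\[
\E[Y\mid x_0]\le C(1+\|x_0\|^2+\Delta).
\]
For a large constant $\rho_0$, the initial states with $\|x_0\|>\rho_0\Lambda$ therefore contribute at most $C/N+C\E\Delta$. Those with $\|x_0\|\le\rho_0\Lambda$ and $\Delta>1$ contribute at most $C\Lambda^2\E\Delta$. For the remaining ones, the Cauchy--Schwarz inequality gives $\E[e^{cY}\mid x_0]\le e^{C\Lambda^2}$. They contribute at most $1/N$ when $C_2$ is large. This proves \eqref{eq:tail}.
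\end{proof}

\subsection{Perturbation of the Riccati Equation}

Let $a=(a_1,a_2)$ be a unit vector with $\Gamma_\theta a=0$. Then $(a_1+K_t^\top a_2)^\top x_t^\star=0$ almost surely for every $t$. For $t\ge1$ the state $x_t^\star$ has a density, so $a_1+K_t^\top a_2=0$. In particular $a_2\ne0$. The law of $x_0$ does not depend on the policy, so under every policy
\begin{equation}\label{eq:az}
a^\top z_t=a_2^\top v_t\quad\text{almost surely},\qquad t=0,\dots,T-1.
\end{equation}

By \eqref{eq:foc} and the hypothesis on $u^\star$, there is a largest $s$ for which $\widetilde P_{s+1}\Phi_sx_s^\star$ is not almost surely zero. Choose a unit vector $e$ such that $f^\top x_s^\star$ is not almost surely zero, where $f=\Phi_s^\top\widetilde P_{s+1}e$. Define
\[
\theta^\epsilon=[A^\epsilon\ B^\epsilon]=\theta+\epsilon\,ea^\top.
\]
This system is well posed for small $\epsilon>0$. We mark its Riccati matrices by $\epsilon$.

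\begin{lemma}\label{lem:gain}
For small $\epsilon$ we have $\|(K_s^\epsilon-K_s)x\|\ge c\epsilon|f^\top x|$. This holds for all $x$ if $s\ge1$, and for $\nu$-almost all $x$ if $s=0$.
\end{lemma}

\begin{proof}
For $t>s$ we have $\widetilde P_{t+1}\Phi_t=0$ and $A^\epsilon+B^\epsilon K_t=\Phi_t$. Backward induction in \eqref{eq:ric} and \eqref{eq:foc} gives $K_t^\epsilon=K_t$ and $P_t^\epsilon=P_t$ for these $t$. For $x$ as in the statement, $(A^\epsilon+B^\epsilon K_s)x=\Phi_sx$. Therefore
\[
S_s^\epsilon(K_s^\epsilon-K_s)x=-\big(RK_s+B^{\epsilon\top}\widetilde P_{s+1}\Phi_s\big)x=-\epsilon\,a_2f^\top x.
\]
The claim follows because $S_s^\epsilon$ is bounded and $a_2\ne0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $b,c_0,p_0>0$ such that the event
\[
\mathcal A^\star=\big\{\|z_t^\star\|\le b-1\text{ for }t\le s,\ \ |f^\top x_s^\star|\ge2c_0\big\}
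\]
has probability at least $3p_0$. Its observable counterpart in episode $k$ is
\[
\mathcal A_k=\big\{\|z_t^k\|\le b\text{ for }t<s,\ \ \|x_s^k\|\le b,\ \ |f^\top x_s^k|\ge c_0\big\}.
\]
Under $\theta$, there is a constant $\delta\in(0,1)$ such that $\mathcal A^\star$ implies $\mathcal A_k$ unless $\|v_t^k\|>\delta$ for some $t<s$. On $\mathcal A^\star$, the history up to the first such deviation is bounded, so $\Psi\ge c\delta^2$ in that case. Writing $\Delta_k$ for the gap of episode $k$, Lemma~\ref{lem:psi} with $\ell=1$ gives
\[
\PP_\theta(\mathcal A_k)\ge3p_0-C\,\E_\theta\Delta_k.
\]

On $\mathcal A_k$ the weight $W_s$ is bounded below by a positive constant, whether it is computed for $\theta$ or for $\theta^\epsilon$. By Lemma~\ref{lem:gain}, the two optimal inputs at time $s$ differ on $\mathcal A_k$ by at least $2c_1\epsilon$, for a constant $c_1>0$. Let $\mathcal A_k'=\mathcal A_k\cap\{\|u_s^k-K_sx_s^k\|\ge c_1\epsilon\}$. Applying Lemma~\ref{lem:psi} to each system gives
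\[
\E_\theta\Delta_k\ge c\epsilon^2\,\PP_\theta(\mathcal A_k'),\qquad
\E_{\theta^\epsilon}\Delta_k\ge c\epsilon^2\,\PP_{\theta^\epsilon}(\mathcal A_k\setminus\mathcal A_k').
\]
Let $d_{\rm TV}$ be the total variation distance between the two laws of the data of $N$ episodes. Summing over $k$, we get
\begin{equation}\label{eq:two}
\Reg_N(\theta)+\Reg_N(\theta^\epsilon)\ge c\epsilon^2\big(N(3p_0-d_{\rm TV})-C\Reg_N(\theta)\big).
\end{equation}

Let $r=r_\theta(N)$, $\ell=r^2/(8N)\le1/4$ and $\epsilon^2=c_2r/(N\Lambda^2)$, where $c_2>0$ is a small constant. For large $N$ we have $r\ge2$, so the minimality in \eqref{eq:r} gives $F_\theta(2\ell)<2/r$. We may assume that $\Reg_N(\theta)\le r/\Lambda^2$, since otherwise there is nothing to prove. By the chain rule for relative entropy, \eqref{eq:az} and Proposition~\ref{prop:info},
\[
\mathrm{KL}(\PP_\theta\,\|\,\PP_{\theta^\epsilon})=\frac{\epsilon^2}2\,\E_\theta\sum_{k,t}(a^\top z_t^k)^2\le C\epsilon^2\,\frac{\Lambda^2N}r=Cc_2.
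\]
For small $c_2$, Pinsker's inequality gives $d_{\rm TV}\le p_0$. For large $N$ we also have $C\Reg_N(\theta)\le p_0N$ and $\epsilon\le N^{-1/4}$. The right side of \eqref{eq:two} is then at least $cr/\Lambda^2$. Take $\theta_N=\theta^\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run Algorithm~\ref{alg} with $\Theta$ a small fixed ball around $\theta$. Let $\|\theta'-\theta\|\le N^{-1/4}$, let $L'$ be the price for $\theta'$, and let $r=r_\theta(N)$. On the event $\{\|\xi\|\le\rho\Lambda\}$, which has probability at least $1-N^{-2}$,
\[
|\log L'-\log L|\le CN^{-1/4}\Lambda^2\le\log4.
\]
Hence $F_{\theta'}(4r^2/N)\ge1/r-N^{-2}\ge1/(2r)$, so $r_{\theta'}(N)\le2r$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seek}}

The algorithm performs $m$ experiments. In experiment $i$, the input $u_0$ is $\sqrt N$ times the $i$th coordinate vector, and all later inputs are zero. While an experiment remains, the policy for each episode tosses a fair coin. It then either performs the next experiment or applies zero input. If $J^0$ is the cost of zero input, this policy satisfies $e^{\gamma J^\pi}\ge\frac12e^{\gamma J^0}$, that is,
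\[
J^\pi\le J^0+\frac{\log2}{|\gamma|}.
\]
This phase lasts at most $2m$ episodes on average, so its expected regret is bounded.

For $0\le t<T$, let $Y_t$ be the $n\times m$ matrix whose columns are the vectors $x_{t+1}/\sqrt N$ from the experiments. Then $\E\|Y_t-A^tB\|^2\le C/N$. Choose $\hat\theta=[\hat A\ \hat B]\in\Theta$ to minimize $\sum_t\|\hat A^t\hat B-Y_t\|^2$. By the triangle inequality,
\[
\E\sum_{t<T}\|\hat A^t\hat B-A^tB\|^2\le C/N.
\]
Let $U=[B\ \cdots\ A^{T-2}B]$, and define $\hat U$ in the same way from $\hat\theta$. Then
\[
(\hat A-A)U=(\hat A\hat U-AU)-\hat A(\hat U-U).
\]
Since $U$ has a right inverse that is bounded on $\Theta$, we obtain $\E\|\hat\theta-\theta\|^2\le C/N$.

In all later episodes the algorithm plays the optimal feedback of $\hat\theta$. Its expected gap given $\hat\theta$ is at most $C\epsilon^2$, where $\epsilon=\|\hat\theta-\theta\|$. For small $\epsilon>0$ this is Lemma~\ref{lem:one}(c) with $\ell=0$ and $M=1/\epsilon$. For larger $\epsilon$ it follows from Lemma~\ref{lem:one}(a). These episodes therefore contribute at most a constant in total.\qed

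\section{Dependency of the Rate on the Initial Distribution}\label{app:rates}

We prove Theorem~\ref{thm:rates}, writing $F=F_\theta$.

\emph{Part (a).} Costs and value functions are nonnegative, so $L\ge e^{-\gamma V_0(x_0)}\ge c$. Thus $F(r^2/N)>0$ requires $r^2\ge cN$. The upper bound $\sqrt{2N}$ always holds.

\emph{Part (c).} For $t=0$, the means of the two laws in \eqref{eq:tilt} differ by $d=\gamma\widetilde P_1\Phi_0x_0$. By \eqref{eq:foc}, $\|d\|\ge c\|K_0x_0\|$. The Hellinger affinity of two Gaussian laws is at most $\exp(-d^\top\bar\Sigma^{-1}d/8)$, where $\bar\Sigma$ is the average of their covariances. Since $W^\star$ is a martingale, Jensen's inequality gives
\[
\E[L^{1/2}\mid x_0]\le\E[(W_1^\star)^{1/2}\mid x_0]\le e^{-c\|K_0x_0\|^2}.
\]
Hence $\PP(L>e^{-y}\mid x_0)\le e^{y/2-c\|K_0x_0\|^2}$, and so
\begin{equation}\label{eq:Flow}
F(e^{-y})\ge\tfrac12\,\PP\big(\|K_0x_0\|^2\ge Cy\big)\qquad\text{for }y\ge1.
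\end{equation}
Definition \eqref{eq:r} implies $r_\theta(N)\le1/F(1/N)$. Part (c) follows by taking $y=\log N$.

\emph{Part (b).} First let $\kappa>0$. By \eqref{eq:H},
\[
-\log L\le\tfrac\kappa2\|\zeta\|^2+\|\beta\|\|\zeta\|+\beta_0.
\]
Let $\zeta'$ be the coordinate of $\zeta$ along a top eigenvector of $H$. The orthogonal part of $\zeta$ is independent of $\zeta'$ and has norm at most one with positive probability. On that event,
\[
-\log L\ge\tfrac\kappa2\zeta'^2-\|\beta\||\zeta'|-C.
\]
Each of $\|\zeta\|$ and $|\zeta'|$ exceeds a large level $b$ with probability $\exp(-b^2/2+\mathcal O(\log b))$. Therefore
\[
\log F(e^{-y})=-y/\kappa+\mathcal O(\sqrt y).
\]
If $\mu=0$, then $\beta=0$ and the error term is $\mathcal O(\log y)$. For $r=N^{1/(2+\kappa)}e^h$ with $h=o(\log N)$, we obtain
\[
\log\big(rF(r^2/N)\big)=(1+2/\kappa)h+\mathcal O(\sqrt{\log N}),
\]
with error $\mathcal O(\log\log N)$ if $\mu=0$. The left side is increasing in $r$, so the stated rate follows.

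Now let $\kappa=0$. Then $-\log L\le\beta^\top\zeta+\beta_0$, so
\begin{equation}\label{eq:k0}
F(e^{-y})\le e^{-cy^2}\qquad\text{for large }y.
\end{equation}
At $r=r_\theta(N)$ we have $F(r^2/N)\ge1/r\ge(2N)^{-1/2}$. This forces $\log(N/r^2)\le C\sqrt{\log N}$, and $\log(N/r^2)\le\beta_0$ if $\mu=0$. Together with $r\le\sqrt{2N}$, this gives the stated rate.

If $K_0\Sigma\ne0$, then \eqref{eq:Flow} gives $F(e^{-y})\ge e^{-Cy}$ for large $y$. This contradicts \eqref{eq:k0}, so $\kappa>0$. Finally, the diagonal block of $H$ that corresponds to $w_{T-2}$ is $-\gamma P_{T-1}$. For $\gamma<0$ this gives $\kappa\ge|\gamma|\,\|P_{T-1}\|$.\qed

\end{document}
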